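# A Sharp Threshold for Min-Ranks of Perfect Graphs with One Extra Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *min-rank* of a graph is the length of an optimal scalar linear index code for it. For a perfect graph it equals the clique cover number and can be found in polynomial time. We ask how many edges may join one new vertex to a perfect graph before these two properties are lost, and we find the answer over every field.

Let $\tau=6$ if the characteristic is not two, $\tau=8$ for fields of characteristic two other than $\mathbb F_2$, and $\tau=9$ for $\mathbb F_2$. If the new vertex has degree less than $\tau$, both properties survive. At degree $\tau$ the min-rank can be smaller than the clique cover number, and computing it is NP-hard. Consequently, for the $k$-multiplicity tree structures of Dau and Chee (2013) whose nodes are perfect graphs, the min-rank is computable in polynomial time for $k<\tau$ and NP-hard to compute for $k\ge\tau$.

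## 1 Introduction

### 1.1 Background

Haemers [10] defined the min-rank $\operatorname{minrk}_{\mathbb F}(G)$ of a graph $G$ over a field $\mathbb F$ in order to bound the Shannon capacity. Bar-Yossef *et al.* [1] identified it with the optimal length of a scalar linear index code with side information graph $G$. It lies between the independence number and the clique cover number:
$$\alpha(G)\le \operatorname{minrk}_{\mathbb F}(G)\le \operatorname{cc}(G).$$
The three numbers coincide on perfect graphs. For general graphs the min-rank is NP-hard to compute (Peeters [17]), and over finite fields it is NP-hard to approximate within any constant factor (Chawin and Haviv [3]).

Efficient algorithms are known for few other families. Berliner and Langberg [2] handled outerplanar graphs. Perles and Weinstein [18] recently handled, over finite fields, graphs of bounded treewidth and their complements. Dau and Chee [7] glued tractable graphs, such as perfect graphs, along a rooted tree. Their algorithm requires that each node be joined to its parent by a single edge. They also defined *$k$-multiplicity tree structures*, in which a node is joined to one vertex of its parent by up to $k$ edges, and left every $k\ge2$ open.

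The smallest structure of this kind is a perfect graph with one extra vertex of degree at most $k$. For many problems such a vertex is harmless, since one can guess its role in a solution (see Henderson *et al.* [12]). Kratochvíl and Sebő [14] showed that perfect graphs can still be colored optimally in polynomial time when one independent set is precolored with a single color. They also showed that 3-colorability is NP-complete for graphs that are two vertices away from bipartite. Haviv and Rabinovich [11] studied kernels for the orthogonality dimension, a relative of the min-rank, parameterized by the number of extra vertices. To our knowledge, the effect of a single extra vertex on the min-rank of a perfect graph has not been determined.

### 1.2 Our Contribution

Let $\mathscr A_k$ consist of the perfect graphs and of the graphs that become perfect when a vertex of degree at most $k$ is deleted. Put
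$$\tau(\mathbb F)=\begin{cases}6,&\operatorname{char}\mathbb F\ne2,\\ 8,&\operatorname{char}\mathbb F=2,\ \mathbb F\neq\mathbb F_2,\\ 9,&\mathbb F=\mathbb F_2.\end{cases}$$
We prove the following for every field $\mathbb F$.

1. If $k<\tau(\mathbb F)$ and every block of $G$ belongs to $\mathscr A_k$, then $\operatorname{minrk}_{\mathbb F}(G)=\operatorname{cc}(G)$, and this number can be computed in polynomial time (Theorem 4.1).
2. On $\mathscr A_{\tau(\mathbb F)}$ the equality can fail, and it is NP-hard to decide whether the min-rank is at most $5$, or at most $6$ when $\mathbb F=\mathbb F_2$ (Theorem 5.1).

This settles the problem of Dau and Chee for all $k$ when the nodes are perfect (Corollary 5.9). The hardness is specific to the min-rank, as $\alpha$ and $\operatorname{cc}$ are computable in polynomial time on $\mathscr A_k$ for every fixed $k$.

The idea is as follows. A linear code can beat the best clique cover only if the neighborhood of the extra vertex carries a certain configuration of vectors, which we call an *obstruction*. Obstructions resemble the configurations of Kochen and Specker [13]. We show that the smallest obstruction over $\mathbb F$ has exactly $\tau(\mathbb F)$ vertices, and that a single copy of a smallest obstruction suffices to encode an NP-complete problem.

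### 1.3 Organization

Section 2 fixes the notation and lists the known results that we use. Obstructions are introduced in Section 3. Section 4 treats degrees below the threshold, and Section 5 proves hardness at the threshold. Section 6 lists some remaining questions.

## 2 Notation and Definitions

Graphs are finite and simple, and $[n]=\{1,\dots,n\}$. We write $v\sim w$ for adjacency, $N_G(v)$ for the set of neighbors, $G[S]$ for an induced subgraph, and $\overline G$ for the complement. A vertex is *simplicial* if its neighbors form a clique. A *block* is a maximal connected subgraph with no cut vertex of its own. A *hole* is an induced cycle of length at least four, and an *antihole* is a hole of the complement.

A *transversal* of a family of cliques is an **independent** set that meets all of them. The *prism* $\overline{C_6}$ consists of two triangles $a_1a_2a_3$ and $b_1b_2b_3$ and three edges $a_ib_i$, called *rungs*.

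Following [7], a *$k$-multiplicity tree structure* of a connected graph is a partition of its vertex set into parts arranged in a rooted tree, subject to two conditions. First, an edge between different parts always joins a parent and a child. Second, each child is joined to its parent by at most $k$ edges, all with the same endpoint in the parent. The subgraphs induced by the parts are the *nodes*.

We use the following known results.

- **(F1)** Perfection is preserved by complementation, and by replacing a vertex with a clique or an independent set of copies of it [15]. It is also preserved by gluing two graphs along a clique.
- **(F2)** A graph is perfect if and only if it has no odd hole and no odd antihole [6].
- **(F3)** Perfect graphs can be recognized [4], and their independence numbers computed [9], in polynomial time.
- **(F4)** If every odd cycle of length at least five in a graph has at least two chords, then its maximal cliques have a transversal [19].
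- **(F5)** It is NP-complete to decide whether a 3-uniform hypergraph is *2-colorable*, that is, has a red-blue coloring with no monochromatic edge [16].

Suppose that $m$ cliques of a perfect graph have no transversal, and that the vertex $v$ lies in $\mu(v)$ of them. Replacing each $v$ by $\mu(v)$ independent copies gives a perfect graph with independence number at most $m-1$. A clique cover of this graph shows:

- **(F6)** There are $m-1$ cliques, possibly empty, such that each $v$ lies in exactly $\mu(v)$ of them.

## 3 Min-Ranks and Obstructions

**Definition 3.1** ([10]). A square matrix indexed by $V(G)$ *fits* $G$ if its diagonal entries are nonzero and its entries at distinct non-adjacent vertices are zero. The least rank of such a matrix over $\mathbb F$ is $\operatorname{minrk}_{\mathbb F}(G)$.

A *pair* in dimension $r$ consists of a column vector $x$ and a row vector $y$ of length $r$ with $yx=1$. Pairs $(x,y)$ and $(x',y')$ are *orthogonal* if $yx'=y'x=0$. Mutually orthogonal pairs have independent columns and independent rows. They can be extended to $r$ mutually orthogonal pairs, and these satisfy $\sum_i x_iy_i=I$.

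A *representation* of a graph assigns a pair $(x_v,y_v)$ to each vertex $v$ so that adjacent vertices get orthogonal pairs. Factoring a fitting matrix gives the following standard fact.

**Lemma 3.2** ([17]). *We have $\operatorname{minrk}_{\mathbb F}(G)\le r$ if and only if $\overline G$ has a representation over $\mathbb F$ in dimension $r$.*

**Definition 3.3.** Let $\mathcal T$ be a family of cliques of a graph $\Gamma$. A *realization* of $(\Gamma,\mathcal T)$ is a representation of $\Gamma$ together with one more pair $u=(\psi,\varphi)$ such that, for every $T\in\mathcal T$,
$$\psi\in\operatorname{span}\{x_v:v\in T\},\qquad \varphi\in\operatorname{span}\{y_v:v\in T\}.$$
We call $(\Gamma,\mathcal T)$ an *obstruction* over $\mathbb F$ if $\Gamma$ is perfect, a realization over $\mathbb F$ exists, and $\mathcal T$ has no transversal. Its *order* is $|V(\Gamma)|$.

Given a realization, put $s_v=y_v\psi$, $t_v=\varphi x_v$ and $p_v=s_vt_v$. Then, for every $T\in\mathcal T$,
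$$\psi=\sum_{v\in T}s_vx_v,\qquad \varphi=\sum_{v\in T}t_vy_v,\qquad \sum_{v\in T}p_v=1. \tag{1}$$
Let $S=\{v:s_v\neq0\}$ and $R=\{v:t_v\ne0\}$. Transposing all vectors gives a realization with $S$ and $R$ exchanged, so every argument about columns applies to rows as well.

**Example 3.4.** The three rungs of the prism have no transversal, since two triangles cover them. If $\operatorname{char}\mathbb F\ne2$, they have a realization in dimension four:
$$\psi=(1,1,1,1)^{\mathsf T},\quad \varphi=\tfrac12(1,1,1,-1),\quad b_i\mapsto(e_i,e_i^{\mathsf T}),\quad a_i\mapsto(\psi-e_i,\,2\varphi-e_i^{\mathsf T}),$$
where the $e_i$ are unit vectors. Complete each rung to a 4-clique with two new vertices, and join a vertex $u$ to the six new vertices. The realization extends to a representation of this 13-vertex graph. The graph is not 4-colorable, because the color class of $u$ would contain a transversal of the rungs. Its complement therefore lies in $\mathscr A_6$ and has min-rank $4$ and clique cover number $5$.

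Every such gap comes from an obstruction.

**Lemma 3.5.** *If $G-u$ is perfect and $\operatorname{minrk}_{\mathbb F}(G)<\operatorname{cc}(G)$, then there is an obstruction $(\Gamma,\mathcal T)$ over $\mathbb F$ with $\Gamma=\overline G[N_G(u)]$.*

*Proof.* Let $X=\overline G$ and $r=\alpha(G-u)$. Since $r\le\operatorname{minrk}_{\mathbb F}(G)<\operatorname{cc}(G)\le r+1$, the graph $X$ has a representation in dimension $r$ and is not $r$-colorable. Let $(\psi,\varphi)$ be the pair of $u$. Let $\mathcal T$ consist of the sets $K\cap N_G(u)$, where $K$ is an $r$-clique of $X-u$.

For such a $K$ we have $\psi=\sum_{v\in K}x_vy_v\psi$, and the terms with $v\notin N_G(u)$ vanish. The same holds for $\varphi$, so we have a realization.

Suppose $J$ is a transversal of $\mathcal T$. Then $J\cup\{u\}$ is independent in $X$, and deleting it leaves a perfect graph with no $r$-clique. Hence $X$ is $r$-colorable, a contradiction. ∎

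**Lemma 3.6.** *In any realization, each set $T\cap S$ with $T\in\mathcal T$ is a nonempty maximal clique of $\Gamma[S]$. The same holds with $R$ or $S\cup R$ in place of $S$.*

*Proof.* The set is nonempty because $\psi\neq0$. If $w\notin T$ is adjacent to all of $T\cap S$, then (1) gives $s_w=\sum_{v\in T\cap S}s_vy_wx_v=0$. The claim for $R$ is symmetric, and the two together give the claim for $S\cup R$. ∎

**Remark 3.7.** A graph is *strongly perfect* if the maximal cliques of each of its induced subgraphs have a transversal. Suppose $G-u$ is perfect and $\overline G[N_G(u)]$ is strongly perfect. Then the two lemmas give $\operatorname{minrk}_{\mathbb F}(G)=\operatorname{cc}(G)$, whatever the degree of $u$.

## 4 Min-Ranks below the Threshold

**Theorem 4.1.** *Let $\mathbb F$ be a field and $k<\tau(\mathbb F)$. If every block of $G$ belongs to $\mathscr A_k$, then $\operatorname{minrk}_{\mathbb F}(G)=\operatorname{cc}(G)$, and this number can be computed in polynomial time.*

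The main task is to show that every obstruction has order at least $\tau(\mathbb F)$. We begin with the part of the argument that does not involve the field.

### 4.1 Perfect Graphs of Order at Most Seven

**Lemma 4.2.** *If a perfect graph of order at most seven has no induced prism, then its maximal cliques have a transversal.*

*Proof.* Let $\Gamma$ be a smallest counterexample and let $D=\overline\Gamma$. Then $D$ has no hole of length five or more.

If $v$ is simplicial in $D$, then $\{v\}\cup N_D(v)$ is a transversal of the maximal cliques of $\Gamma$. If $v$ is simplicial in $\Gamma$, we obtain a transversal by taking one for $\Gamma-v$ and adding $v$ if it contains no neighbor of $v$. Hence every vertex has the following two properties in $D$:

- **(A)** two of its neighbors are non-adjacent;
- **(B)** two of its non-neighbors are adjacent.

By (F4) and perfection, $\Gamma$ has a cycle of length five or seven with exactly one chord, and this chord cuts off a triangle. Length seven would give $\Gamma$ a simplicial vertex. So the length is five, and the same vertices induce a path $v_1v_2v_3v_4v_5$ in $D$.

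From now on adjacency refers to $D$. At most two vertices lie outside the path. Since $D$ has no long hole, consecutive neighbors of an outside vertex along the path are at distance at most two.

**Case 1:** No outside vertex is adjacent to $v_3$. Suppose an outside vertex $x$ is adjacent to $v_1$ but not to $v_2$. Then $v_1$ is its only neighbor on the path. By (A) at $v_5$, another outside vertex $y$ is adjacent to $v_5$ but not to $v_4$, so $v_5$ is its only neighbor on the path. By (A) at $x$ we have $x\sim y$, which gives a 7-hole.

Thus every outside neighbor of $v_1$ is adjacent to $v_2$. By (A) at $v_1$, there are two non-adjacent outside vertices $x,y$, both adjacent to $v_1$ and $v_2$. By symmetry, both are adjacent to $v_4$ and $v_5$. Now (B) fails at $x$.

**Case 2:** An outside vertex $y$ is adjacent to $v_3$. By (B) at $v_3$ and symmetry, there is an outside vertex $x\not\sim v_3$ with $x\sim v_1$. If $x\sim v_5$, then also $x\sim v_4$. Therefore (A) at $v_5$ forces $y\sim v_5$.

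Suppose $x\sim y$. Then (B) at $y$ gives $y\not\sim v_1,v_2$, and (A) at $v_1$ gives $x\not\sim v_2$. So $xv_1v_2v_3y$ is a 5-hole.

Suppose $x\not\sim y$. Then (A) at $x$ gives $x\sim v_2,v_4$, and (A) at $v_1$ gives $y\sim v_1$. The cycle $v_1xv_4v_3y$ needs a chord, so $y\sim v_4$. Next, (B) at $y$ gives $y\not\sim v_2$, and (A) at $v_5$ gives $x\sim v_5$. So $xv_2v_3yv_5$ is a 5-hole. ∎

**Lemma 4.3.** *Let $\mathcal T$ be a family of maximal cliques of a perfect graph $\Gamma$ of order at most seven. If $\mathcal T$ has no transversal, then it has three pairwise disjoint members, each of size at least two, whose union is covered by two cliques.*

*Proof.* By Lemma 4.2, $\Gamma$ has an induced prism. Let $\{i,j,\ell\}=[3]$. The independent set $\{a_i,b_j\}$ meets every maximal clique of the prism except the $\ell$th rung. So if $\Gamma$ is the prism, all three rungs belong to $\mathcal T$. Otherwise let $w$ be the seventh vertex and $N$ its set of neighbors.

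**Case 1:** $N$ is a clique. If $N$ is a rung, say the first, then $\{w,a_2,b_3\}$ is a transversal. So $N$ lies in a triangle. The set $\{a_i,b_j\}$, with $w$ added if this set misses $N$, meets every maximal clique except the $\ell$th rung. Again all three rungs belong to $\mathcal T$.

**Case 2:** $N$ is not a clique, so it contains some $a_i$ and $b_j$ with $i\ne j$. As $wa_ia_\ell b_\ell b_j$ is not a hole, $N$ meets all three rungs. The non-neighbors of $w$ are not independent, since together with $w$ they would form a transversal. We may therefore assume $a_2,a_3\notin N$. Then $b_2,b_3\in N$, and $a_1\in N$ because $N$ is not a clique. Thus $w$ is a copy of $b_1$.

If $w\sim b_1$, the sets $\{a_i,b_j\}$ show that $\mathcal T$ contains $\{a_1,b_1,w\}$ and the last two rungs. If $w\not\sim b_1$, they show that $\mathcal T$ contains the last two rungs and one of $\{a_1,b_1\}$ and $\{a_1,w\}$. ∎

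The three members in Lemma 4.3 have no transversal themselves, since an independent set has at most two vertices in their union.

### 4.2 The Order of an Obstruction

**Lemma 4.4.** *Let $\Gamma$ be perfect, and let $(\Gamma,\mathcal T)$ have a realization in characteristic two. Then any three members of $\mathcal T$, not necessarily distinct, have a transversal.*

*Proof.* Suppose $T_1,T_2,T_3$ have none. By (F6), we can split each $T_i$ into sets $A_i$ and $B_i$ so that the $A_i$ are disjoint subsets of one clique and the $B_i$ are disjoint subsets of another. For a vertex set $W$ put
$$\xi(W)=\sum_{v\in W}s_vx_v,\qquad \eta(W)=\sum_{v\in W}t_vy_v,\qquad p(W)=\sum_{v\in W}p_v.$$
For $i\ne j$ we have $\eta(A_i)\xi(A_j)=\eta(B_i)\xi(B_j)=0$. By (1),
$$p(A_i)=\eta(A_i)\psi=\eta(A_i)\xi(B_j)=\varphi\,\xi(B_j)=p(B_j).$$
So all six numbers $p(A_i),p(B_j)$ are equal. Then $1=p(A_1)+p(B_1)=0$, a contradiction. ∎

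**Lemma 4.5.** *Every obstruction has order at least six, and at least eight in characteristic two.*

*Proof.* Deleting the vertices outside $S\cup R$ leaves an obstruction. By Lemma 3.6, its members are maximal cliques. Now apply Lemmas 4.3 and 4.4. ∎

**Lemma 4.6.** *Every obstruction over $\mathbb F_2$ has order at least nine.*

*Proof.* Suppose $(\Gamma,\mathcal T)$ is an obstruction of order eight. We may assume that every proper subfamily of $\mathcal T$ has a transversal. By Lemma 4.5, every vertex lies in a member of $\mathcal T$.

**Step 1: $S=R=V(\Gamma)$.** Suppose $|S|\le7$. Lemmas 3.6 and 4.3 give three disjoint sets $T\cap S$, each of size at least two. At least two of them have size exactly two. By (1), each of those contains a vertex outside $R$. Hence $|R|\le6$. The same argument now gives three disjoint sets $T\cap R$ of size two, each containing a vertex outside $S$. So $|S|\le5$, whereas we found six vertices in $S$. The argument for $R$ is symmetric.

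Thus all $s_v$ and $t_v$ equal $1$, and the members of $\mathcal T$ are maximal cliques of odd size. None has size one, because an isolated vertex could be added to a transversal of the other members.

**Step 2: $|\mathcal T|=4$.** Let $m=|\mathcal T|$. Lemma 4.4 gives $m\ge4$. The members have total size at least $3m$, so by (F6) there is a 4-clique. Consider the $8\times8$ matrix $(y_wx_v+1)_{w,v}$. On that clique it has zeros on the diagonal and ones elsewhere, which is an invertible submatrix. Its kernel therefore has dimension at most four. By (1), the kernel contains the indicator vectors of the members of $\mathcal T$.

These indicator vectors are independent. Indeed, suppose those of a nonempty subfamily $\mathcal T'$ sum to zero. As the members have odd size, $|\mathcal T'|$ is even. Choose $T\in\mathcal T'$ and a transversal $J$ of $\mathcal T\setminus\{T\}$. Then $J$ misses $T$, so $\sum_{T'\in\mathcal T'}|J\cap T'|=|\mathcal T'|-1$ is odd, a contradiction. Hence $m=4$.

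**Step 3: the shape of $\mathcal T=\{T_1,\dots,T_4\}$.** No vertex lies in all four members. No vertex lies in exactly three, since it would form a transversal with a non-neighbor in the fourth. Let $P$ be the set of vertices that lie in two members. Then $8+|P|\ge12$. Moreover $P$ is a clique, since two non-adjacent vertices of $P$ would form a transversal.

Suppose $T_1\subseteq P$. By maximality $T_1=P$, so $|P|\ge5$. Each other member has a vertex outside $P$. Hence $|P|=5$, and each other member has exactly one such vertex. Then $T_2,T_3,T_4$ partition $P$ into sets of even size, which is impossible.

So every member has a vertex outside $P$. It follows that $|P|=4$, and that $T_i$ consists of one vertex $c_i\notin P$ and two vertices of $P$.

**Step 4: a 5-hole.** Let $v\in P\setminus T_i$. Expanding $\varphi$ over $T_i$ gives $y_{c_i}x_v=\varphi x_v=1$, so $v\not\sim c_i$. For $j\neq i$, expanding $\psi$ over $T_j$ now gives
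$$y_{c_i}x_{c_j}=1+|T_i\cap T_j| \pmod 2.$$
Thus $c_i\sim c_j$ implies $|T_i\cap T_j|=1$.

Conversely, let $v\in T_1\cap T_2$, say. Since $\{v,c_3,c_4\}$ is not a transversal, $c_3\sim c_4$. So $T_3$ meets $T_4$, and the same reasoning gives $c_1\sim c_2$.

Therefore $c_i\sim c_j$ exactly when $T_i$ meets $T_j$, and they then share one vertex. Each member meets exactly two others, so we may number them cyclically with $T_i\cap T_{i+1}=\{v_i\}$. Now $v_1c_2c_3c_4v_4$ is a 5-hole, contradicting perfection. ∎

### 4.3 A Polynomial Time Algorithm

The next lemma is the cut vertex formula of Berliner and Langberg. We include a proof that is valid over every field.

**Lemma 4.7** ([2]). *Let $G=G_1\cup G_2$, where $G_1$ and $G_2$ share only the vertex $v$, and let $m_i=\operatorname{minrk}_{\mathbb F}(G_i-v)$. Then $\operatorname{minrk}_{\mathbb F}(G)$ equals $m_1+m_2$ if $\operatorname{minrk}_{\mathbb F}(G_i)=m_i$ for some $i$, and equals $m_1+m_2+1$ otherwise.*

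*Proof.* Block diagonal matrices give the upper bounds, and deleting $v$ gives the lower bound $m_1+m_2$. Suppose $M$ fits $G$ and has rank $m_1+m_2$. Deleting $v$ leaves two diagonal blocks $M_1,M_2$, of ranks $m_1,m_2$, and does not lower the rank. So the row and column of $v$ have parts of the form $\kappa_iM_i$ and $M_i\lambda_i$, and
$$M_{vv}=\kappa_1M_1\lambda_1+\kappa_2M_2\lambda_2.$$
Some term $\kappa_iM_i\lambda_i$ is nonzero. Using it as the diagonal entry at $v$ gives a matrix of rank $m_i$ that fits $G_i$. ∎

*Proof of Theorem 4.1.* The hypothesis passes to induced subgraphs, and both parameters are additive over components. We may thus assume that $G$ is connected and use induction on its order.

If $G$ is a block, the equality follows from Lemmas 3.5, 4.5 and 4.6. By (F3) we can test whether $G$ is perfect, and if so compute $\operatorname{cc}(G)=\alpha(G)$. Otherwise we find a vertex $u$ of degree at most $k$ with $G-u$ perfect. Then
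$$\operatorname{cc}(G)=1+\min_K\alpha(G-u-K),$$
where $K$ runs over the at most $2^k$ cliques in $N_G(u)$, including the empty one.

If $G$ is not a block, write $G=G_1\cup G_2$ as in Lemma 4.7, with $G_1$ an end block. Then $\operatorname{cc}(G)$ is at most
$$\min\{\operatorname{cc}(G_1)+\operatorname{cc}(G_2-v),\ \operatorname{cc}(G_1-v)+\operatorname{cc}(G_2)\}.$$
By induction and Lemma 4.7, this minimum is $\operatorname{minrk}_{\mathbb F}(G)$. This proves the equality.

For the algorithm, compute the values of $G_1$ and $G_1-v$, which lie in $\mathscr A_k$, as above. If they agree, return $m_1$ plus the value of $G_2-v$. Otherwise return $m_1$ plus the value of $G_2$. Each step makes one recursive call on a smaller graph, so the running time is polynomial. ∎

## 5 Min-Ranks at the Threshold

Throughout this section, $r=6$ if $\mathbb F=\mathbb F_2$, and $r=5$ otherwise.

**Theorem 5.1.** *For every field $\mathbb F$, it is NP-hard to decide whether $\operatorname{minrk}_{\mathbb F}(G)=r$ for connected graphs $G$ that satisfy $\alpha(G)=r$ and $\operatorname{cc}(G)=r+1$ and have a given vertex $u$ of degree $\tau(\mathbb F)$ with $G-u$ perfect.*

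The reduction has two parts. A bipartite graph containing a hexagon encodes the instance, and a representation maps its vertices to subspaces. A smallest obstruction, the *core*, forces the six subspaces on the hexagon to be distinct.

### 5.1 The Three Cores

Each core $(\Gamma,\mathcal T)$ comes with an edge $ab$ and a vertex set $Q\ni a$.

**Core I** ($\operatorname{char}\mathbb F\ne2$). The graph is the prism, and $\mathcal T$ is the set of rungs. Put $a=a_1$, $b=b_1$ and $Q=\{a_1,b_2,b_3\}$.

**Core II** ($\operatorname{char}\mathbb F=2$, $\mathbb F\neq\mathbb F_2$). The graph consists of a clique $\{b_1,\dots,b_4\}$, four rungs $a_ib_i$, and the edges $a_1a_2$ and $a_3a_4$. Again $\mathcal T$ is the set of rungs. Put $a=a_1$, $b=b_1$ and $Q=\{a_1,b_2\}$.

**Core III** ($\mathbb F=\mathbb F_2$). The vertices are the nine 2-subsets $ij$ of $[5]$ other than $45$. Two of them are adjacent if they intersect, except that there are no edges between $\{34,35\}$ and $\{23,24,25\}$. The members of $\mathcal T$ are
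$$\{12,13,23\},\quad\{12,14,24\},\quad\{12,15,25\},\quad\{13,14,34\},\quad\{13,15,35\}.$$
Put $a=34$, $b=14$ and $Q=\{34,15\}$.

The first two graphs are well-known minimal graphs that are not strongly perfect (see [5]).

All three graphs are perfect by (F1). The prism is the complement of a bipartite graph. Core II is glued from $K_4$ and two 4-cycles. Core III is glued along the triangle $\{13,14,15\}$ from two pieces: a prism with the vertex $12$ joined to all of it, and a 4-cycle with the vertex $13$ joined to all of it.

No core has a transversal. In Cores I and II the rungs are covered by fewer cliques than there are rungs. In Core III a transversal would contain $12$, $13$ or $23$. It would then contain, respectively, the edge $\{34,35\}$, $\{24,25\}$ or $\{14,15\}$.

**Lemma 5.2.** *Each core has a realization in dimension $r$ for which there are pairs $g,z_0,z_1,z_2$, orthogonal to each other and to $u=(\psi,\varphi)$, such that:*

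1. *$x_a\in\operatorname{span}\{\psi,x_g,x_{z_0}\}$ and $y_a\in\operatorname{span}\{\varphi,y_g,y_{z_0}\}$;*
2. *$b$ is orthogonal to $g$, $z_1$ and $z_2$;*
3. *$z_2$ is orthogonal to every vertex of $N_\Gamma(a)\cup Q$.*

*Proof.* **Cores I and II.** Let $m$ be the number of rungs. For $m=3$ take $p_1=p_2=p_3=1/2$. For $m=4$ take $(p_1,\dots,p_4)=(\lambda,1-\lambda,\lambda,1-\lambda)$ with $\lambda\ne0,1$. In dimension $m+1$, let $\psi$ be the all-one column, let $\varphi=(p_1,\dots,p_m,1-\sum_i p_i)$, and put
$$b_i\mapsto(e_i,e_i^{\mathsf T}),\qquad a_i\mapsto\Big(\psi-e_i,\ \frac{\varphi-p_ie_i^{\mathsf T}}{1-p_i}\Big).$$
For $i\ne j$ we have $y_{a_i}x_{a_j}=(1-p_i-p_j)/(1-p_i)$, which vanishes when $a_i\sim a_j$. The other conditions of a realization are immediate.

For Core I, append a zero coordinate and let $z_2=(e_5,e_5^{\mathsf T})$. For Core II, let $z_2=(p_4e_3-p_3e_4,\ e_3^{\mathsf T}-e_4^{\mathsf T})$. In both cases $z_2$ is orthogonal to $u$ and satisfies condition 3.

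Choose a pair $z_0$ orthogonal to $u$ such that $u,z_0$ span the same columns and the same rows as $a,b$. Extend $u,z_0,z_2$ to five mutually orthogonal pairs by $g$ and $z_1$. Conditions 1 and 2 follow.

**Core III.** Identify vectors in $\mathbb F_2^6$ with subsets of $[6]$. Let $\psi$ and $\varphi$ be $[5]$, and let $x_{ij}$ and $y_{ij}$ be $[5]\setminus\{i,j\}$. Adjacent vertices get sets that share two elements. The three sets of any member of $\mathcal T$ sum to $[5]$. So this is a realization. Take
$$g=(1245,\,35),\qquad z_0=(1235,\,45),\qquad z_1=(1345,\,25),\qquad z_2=(6,\,6).$$
Then $x_a=125=\psi+x_g+x_{z_0}$, and likewise for $y_a$. Both vectors of $b$ equal $235$. All required orthogonalities follow by counting intersections. ∎

The next two lemmas concern *all* realizations of a core over $\mathbb F$.

**Lemma 5.3.** *In every realization of a core, all $s_v$ and $t_v$ are nonzero.*

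*Proof.* Write $v\to w$ if $w$ is the only non-neighbor of $v$ in some member of $\mathcal T$ that avoids $v$. In that case (1) gives
$$s_v=s_w\,y_vx_w,\qquad t_v=t_w\,y_wx_v. \tag{2}$$
So the nonempty sets $S$ and $R$ are closed under arrows.

In Core I we have $a_i\to b_j$ and $b_i\to a_j$ for $i\ne j$. In Core II we have $b_i\to a_j$ for $i\ne j$, together with $a_1\to b_2$, $a_2\to b_1$, $a_3\to b_4$ and $a_4\to b_3$. Both digraphs are strongly connected.

In Core III we have
$$13\to24\to15\to23\to14\to25\to13,\qquad 15\leftrightarrow34,\qquad14\leftrightarrow35,\qquad12\to34.$$
So $S$ and $R$ contain every vertex other than $12$. Finally, $p_{12}=1+p_{13}+p_{23}=1$. ∎

**Lemma 5.4.** *Take any realization of a core in dimension $r$, and let $a'$ and $b'$ be pairs orthogonal to $u$. If $a'$ is orthogonal to all of $N_\Gamma(a)$ and $b'$ is orthogonal to all of $Q$, then $y_{b'}x_{a'}\ne0$.*

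*Proof.* By (1) and Lemma 5.3, a pair orthogonal to $u$ and to all but one vertex of some $T\in\mathcal T$ is orthogonal to the last vertex too. Let $(c,d)=(b_1,b_2)$ in Cores I and II, and $(c,d)=(34,15)$ in Core III. Then both $a'$ and $b'$ are orthogonal to $u$, $c$ and $d$.

Let $W$ be the $3\times3$ matrix of products of $\varphi,y_c,y_d$ with $\psi,x_c,x_d$. We claim that these three columns are independent, as are the three rows, and that $\operatorname{rank}W\le7-r$. For independence it suffices, by transposition, to treat the columns.

In Cores I and II, $x_c$ and $x_d$ are independent because $c\sim d$. The row $y_{b_3}$ vanishes on both but not on $\psi$. Since $b_1\to a_2$ and $a_2\to b_1$, equation (2) gives $p_{b_1}=p_{a_2}=1-p_{b_2}$. Hence $\det W=1-p_{b_1}-p_{b_2}=0$.

In Core III all $s_v$ and $t_v$ equal $1$. By (2) we have $y_{12}x_{34}=1$, while $y_{12}x_{15}=0$. So $x_c$ and $x_d$ are independent. The row $y_{14}$ vanishes on both but not on $\psi$. Since $15\leftrightarrow34$, all entries of $W$ equal $1$. This proves the claim.

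Now suppose $y_{b'}x_{a'}=0$. Then the $2\times2$ matrix of products for $a',b'$ is invertible. So the five columns of $u,c,d,a',b'$ are independent, and so are the five rows. By Sylvester's rank inequality, their $5\times5$ matrix of products has rank at least $10-r$. But this matrix is block diagonal, of rank $\operatorname{rank}W+2\le9-r$. ∎

### 5.2 A Bipartite Graph with a Hexagon

Deciding whether a bipartite graph retracts onto a hexagon is known to be NP-complete (see [8]). We need a version in which the hexagon may lie inside an arbitrary graph without 4-cycles.

Given a 3-uniform hypergraph $\mathcal H$, construct a graph $B$ as follows.

1. Take a hexagon $h_0h_1\cdots h_5$, with indices modulo $6$.
2. For each vertex $v$ of $\mathcal H$, add a path $v_1v_2\cdots v_{11}$ and join $v_j$ to $h_j$.
3. For each edge $\{v,v',v''\}$ of $\mathcal H$, listed in any order, add one vertex adjacent to $v_1,v'_3,v''_5$ and another adjacent to $v_7,v'_9,v''_{11}$.

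Give $h_j$ the parity of $j$, give $v_j$ the parity of $j+1$, and call the vertices from step 3 odd. This is a bipartition of $B$ into *even* and *odd* vertices.

**Lemma 5.5.**

1. *If $\mathcal H$ is 2-colorable, then there is a parity-preserving homomorphism from $B$ to the hexagon that fixes every $h_j$.*
2. *Let $\theta$ be a homomorphism from $B$ to a possibly infinite graph in which any two distinct vertices have at most one common neighbor. If $\theta$ is injective on the hexagon, then $\mathcal H$ is 2-colorable.*

*Proof.* For the first claim, send $v_j$ to $h_{j+1}$ if $v$ is red and to $h_{j-1}$ if $v$ is blue. In the cyclic order $v,v',v''$ of an edge, some red vertex is followed by a blue one. So the neighbors of a vertex from step 3 are sent to at most two even vertices of the hexagon. Send that vertex to a common neighbor of these.

For the second claim, call $v_j$ *forward* if $\theta(v_j)=\theta(h_{j+1})$, and *backward* if $\theta(v_j)=\theta(h_{j-1})$. No vertex is both. The 4-cycle $v_jh_jh_{j+1}v_{j+1}$ shows that $v_j$ is forward or $v_{j+1}$ is backward.

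If $v_6$ is forward, then so are $v_1,\dots,v_5$, and we color $v$ red. Otherwise $v_7,\dots,v_{11}$ are backward, and we color $v$ blue. A monochromatic edge would give a common neighbor of $\theta(h_0)$, $\theta(h_2)$ and $\theta(h_4)$. This neighbor would equal both $\theta(h_1)$ and $\theta(h_3)$, a contradiction. ∎

### 5.3 The Reduction

Let $Y$ be the disjoint union of $\Gamma$, $B$ and two new vertices $a',b'$, with the following edges added.

| Vertex | Joined to |
|---|---|
| $a$ | $h_5,\ h_1$ |
| $b$ | $h_2,\ h_4$ |
| $a'$ | $h_1,\ h_3$ and all of $N_\Gamma(a)$ |
| $b'$ | $h_4,\ h_0$ and all of $Q$ |

Obtain $X$ from $Y$ in three steps.

1. Replace each even vertex of $B$ by a clique of two copies, and each odd vertex of $B$ by a clique of $r-4$ copies.
2. For each $T\in\mathcal T$, add a clique $C_T$ of $r-|T|$ new vertices, joined to all of $T$.
3. Add a vertex $u$ adjacent to every vertex outside $\Gamma$.

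The output is $G=\overline X$. In $G$, the vertex $u$ has degree $|V(\Gamma)|=\tau(\mathbb F)$.

**Lemma 5.6.** *The graph $G$ is connected, $G-u$ is perfect, $\alpha(G)=r$, and $\operatorname{cc}(G)=r+1$.*

*Proof.* By (F1) and (F2), perfection follows once we show that $Y$ has no odd hole and no antihole of length at least seven. Call $a,a'$ even and $b,b'$ odd. This extends the bipartition of $B$ to the subgraph induced by $V(B)\cup\{a,a',b,b'\}$.

In an antihole of length at least seven, every vertex lies in a triangle and has degree at least four. No vertex of $B$ lies in a triangle of $Y$. Each of $a',b'$ has at most three neighbors outside $B$. So a long odd antihole would lie in the perfect graph $\Gamma$, and there is none. This is all that (F2) requires of antiholes. For odd holes we consider the cores separately.

*Core I.* Call $b_2,b_3$ even and $a_2,a_3$ odd. The only edges with ends of equal parity are $a_2a_3$ and $b_2b_3$, so an odd hole uses one of them. A hole through an edge avoids the common neighbors of its ends. For either edge this leaves only the 4-cycle $a_2a_3b_3b_2$.

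*Core II.* The clique $\{b_1,b_2\}$ separates $\{a_3,a_4,b_3,b_4\}$ from the rest, so a hole that meets the latter set lies in $\Gamma$. Deleting that set leaves a bipartite graph, with $b_2$ even and $a_2$ odd.

*Core III.* The clique $\{13,14,15\}$ separates $\{12,23,24,25\}$ from the rest, so we may again delete the latter set. Call $15$ even and $35$ odd. Apart from the vertex $13$, the remaining graph is bipartite. Each even neighbor of $13$, namely $34,15,a'$, is adjacent to each odd neighbor, namely $14,35$. So the two neighbors of $13$ on a hole have the same parity, and the hole is even.

Hence $X-u$ is perfect. The sets $T\cup C_T$ are $r$-cliques of $X$. Cliques of $X$ outside $\Gamma$ have at most $r-1$ vertices, and all remaining cliques have at most $r$. So $\alpha(G)=r$ and $\operatorname{cc}(G)\le r+1$. In an $r$-coloring of $X$, the color class of $u$ would contain a transversal of $\mathcal T$. Hence $\operatorname{cc}(G)=r+1$.

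Finally, $\mathcal T$ has two disjoint members $T,T'$. In $G$, the sets $C_T$ and $C_{T'}$ are completely joined, and every other vertex has a neighbor in one of them. So $G$ is connected. ∎

**Lemma 5.7.** *If $\mathcal H$ is 2-colorable, then $X$ has a representation in dimension $r$.*

*Proof.* Represent $\Gamma$ and $u$ as in Lemma 5.2. If $r=6$, let $g'$ be a pair orthogonal to $u,g,z_0,z_1,z_2$. Take the homomorphism from Lemma 5.5. Suppose it sends a vertex of $B$ to $h_j$, and let $i=j\bmod3$. Give the copies of that vertex the following pairs:

- $z_i$ and $g$, if $j$ is even;
- $z_i$, and also $g'$ when $r=6$, if $j$ is odd.

This respects all edges that come from $B$.

Assign $z_2$ to both $a'$ and $b'$. Since $h_0,h_1,h_3,h_4$ do not use $z_2$, the edges at $a'$ and $b'$ are respected, by condition 3 of Lemma 5.2. The copies of $h_5,h_1$ use only $z_1,z_2,g'$, which are orthogonal to $a$ by condition 1. The copies of $h_2,h_4$ use only $z_1,z_2,g$, which are orthogonal to $b$ by condition 2. All pairs just assigned are orthogonal to $u$.

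Finally, extend the pairs of each $T$ to $r$ mutually orthogonal pairs, and assign the new ones to $C_T$. By (1), they are orthogonal to $u$. ∎

**Lemma 5.8.** *If $X$ has a representation in dimension $r$, then $\mathcal H$ is 2-colorable.*

*Proof.* Let $(\psi,\varphi)$ be the pair of $u$. As in Lemma 3.5, the $r$-cliques $T\cup C_T$ show that we have a realization of the core.

For an even vertex $v$ of $B$, let $\theta(v)$ be the span of the columns of its two copies. For an odd vertex $v$, let $\theta(v)$ be the common kernel of $\varphi$ and the rows of its $r-4$ copies. These subspaces have dimensions two and three, respectively, and adjacent vertices get nested subspaces. So $\theta$ is a homomorphism to the containment graph of the 2- and 3-dimensional subspaces of $\mathbb F^r$. In that graph, two distinct vertices have at most one common neighbor. By Lemma 5.5, it remains to show that the six subspaces $L_j=\theta(h_j)$ are distinct.

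Put $x^*=x_a-t_a\psi$. The edges in the table give
$$x^*\in L_5\cap L_1,\qquad x_{a'}\in L_1\cap L_3,\qquad y_bL_2=y_bL_4=0,\qquad y_{b'}L_4=y_{b'}L_0=0.$$
Since $b\sim a'$ and $b'\sim a,u$, we have $y_bx_{a'}=y_{b'}x^*=0$. Lemmas 5.3 and 5.4 give
$$y_bx^*=-t_as_b\ne0,\qquad y_{b'}x_{a'}\neq0.$$
Comparing dimensions, we obtain
$$L_2=L_1\cap\ker y_b\ni x_{a'},\qquad L_0=L_1\cap\ker y_{b'}\ni x^*,$$
$$L_3=L_4+\langle x_{a'}\rangle,\qquad L_5=L_4+\langle x^*\rangle.$$
So $y_b$ vanishes on $L_j$ exactly for $j=2,3,4$, and $y_{b'}$ vanishes on $L_j$ exactly for $j=4,5,0$. These two rows distinguish $L_0,L_2,L_4$ from one another, and likewise $L_1,L_3,L_5$. ∎

*Proof of Theorem 5.1.* The graph $G$ is built from $\mathcal H$ in polynomial time and has the required form by Lemma 5.6. By Lemmas 3.2, 5.7 and 5.8, its min-rank is $r$ if and only if $\mathcal H$ is 2-colorable. The theorem follows from (F5). ∎

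**Corollary 5.9.** *Consider the graphs that have a $k$-multiplicity tree structure whose nodes are perfect. If $k<\tau(\mathbb F)$, their min-ranks over $\mathbb F$ can be computed in polynomial time, even when the structure is not given. If $k\ge\tau(\mathbb F)$, computing their min-ranks is NP-hard, even for a given structure with two nodes.*

*Proof.* Take a block, and a deepest node that it meets. If the block is not contained in that node, let $u$ be the vertex of the parent to which the node is joined. Deleting $u$ separates the node and its descendants from the rest of the graph. So the block is contained in the node together with $u$. Every block therefore lies in $\mathscr A_k$, and Theorem 4.1 applies.

For hardness, take the graphs of Theorem 5.1, with root $\{u\}$ and child $G-u$. ∎

## 6 Open Problems

Our results leave the following questions unanswered.

**Open Problem I:** Theorem 4.1 relies on the perfection of the nodes. For $2\le k<\tau(\mathbb F)$, which other hereditary families with efficiently computable min-ranks remain tractable in $k$-multiplicity tree structures?

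**Open Problem II:** Determine the threshold for two perfect graphs joined by $k$ edges that need not share an endpoint. By Theorem 5.1, it is at most $\tau(\mathbb F)$.

**Open Problem III:** Find the least $r$ for which deciding $\operatorname{minrk}_{\mathbb F}(G)\le r$ is NP-hard on $\mathscr A_{\tau(\mathbb F)}$.
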